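# THE HORIZON COST OF SIMPLE REPRESENTATIONS: MINIMAX SAMPLE COMPLEXITY OF BOUNDED-RATIONAL POLICY UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bounded-rational reinforcement learning penalizes the entropy of a controller's noisy representations. Its main statistical guarantee selects an $\varepsilon$-optimal local update from $O(T^3e^{O(c)}/\varepsilon^2)$ episodes, where $T$ is the horizon and $c$ the entropy budget. That guarantee needs a tail condition, an oracle for the entropy cost, and a trust region that shrinks with $\varepsilon$. We determine the minimax sample complexity of this problem in terms of $V$, the exponential of the representation's order-two Sibson information. Bounding $V$ is weaker than the tail condition. For a fixed trust region, objective scale and action coverage, $\Theta(VT\min\{T,\varepsilon^{-2}\}/\varepsilon^2)$ episodes are necessary and sufficient. The rate falls to $\Theta(VT/\varepsilon^2)$ when all decisions share one policy head. Our upper bounds need no oracle, and our lower bounds cover algorithms that explore adaptively. We also find the largest learnable radius for unrestricted encoder changes, and extend the guarantee to candidate sets with no trust region.

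## 1 INTRODUCTION

A policy update chosen from finitely many episodes can overfit them. In a partially observed task, counting histories gives no useful bound on this risk. Anonymous (2026), cited below as RARE, control it through the entropy of the noisy representation on which the policy acts. Their main result (Theorem 5.1, stated in full as Theorem B.1) selects a nearly best local update from $O((T^3e^{O(c)}+\log(1/\delta))/\varepsilon^2)$ episodes.

This leaves the true cost of an update open. The accompanying lower bound concerns one estimator and does not address the factor $T^3$. The upper bound assumes a uniformly accurate estimate of the entropy cost and does not count the samples needed to obtain it. It also freezes the representation density, which creates a bias that more data cannot remove.

We identify three effects that together determine the rate. In a trust region of fixed size, only $m\approx\min\{T,\varepsilon^{-2}\}$ decisions matter at accuracy $\varepsilon$. At each of them, a head can give $m^2$ contexts separate action biases of size $1/m$, even when the representation carries a bounded amount of information. Finally, a budget pooled over the episode can be concentrated on those $m$ decisions, which costs a further factor $T/m$.

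We make three contributions. First, we give a selection rule that estimates return and entropy from the same episodes and attains the rates in Table 1. Second, we prove matching lower bounds for every selection algorithm. Third, we show that the rule competes with any well-covered candidate, however distant the other candidates are.

Table 1: **Local learning guarantees** at fixed confidence and objective scale. There are $K$ actions, $b$ is the smallest positive reference action probability, and $\lambda$ is the penalty weight. RARE's tail condition implies $V=O(e^{a_0c})$.

| | RARE, Theorem B.1 | This paper | Lower bound |
|---|---|---|---|
| Episodes | $(K/b)^2T^3e^{a_0c}/\varepsilon^2$ | $(K/b)\,mTV/\varepsilon^2$ | $mTV/\varepsilon^2$ |
| Episodes, shared head | as above | $(K/b)\,TV/\varepsilon^2$ | $TV/\varepsilon^2$ |
| Unrestricted encoder drift | $O(\varepsilon b/T)$ | $O(\varepsilon/\sqrt m)$ | order is optimal |
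| Entropy cost | oracle | estimated | |
| Trust-region size | $O(\sqrt{\varepsilon/\lambda})$ | independent of $\varepsilon$ | |

## 2 RELATED WORK

**Bounded-rational RL.** We take the model, objective and trust region from RARE, the closest earlier work. Their Theorem B.2 removes the horizon factor under two stronger assumptions: a tail bound at each decision, and summable changes to the heads at every noisy input. Its proof contracts through the logarithm of the importance weight, and we build on that step. Our main results need neither assumption. Appendix B.2 recovers that rate as a special case.

**Compression and generalization.** Shamir et al. (2010) and Hafez-Kolahi et al. (2019) study generalization from compressed representations in supervised learning. The information measures of Sibson (1969) govern soft covering (Yagli & Cuff, 2019). Goldfeld et al. (2020) relate Gaussian-smoothed empirical measures to $\chi^2$ information and analyze plug-in entropy estimation. These results treat a fixed input law. Here each candidate changes the law of the whole trajectory.

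**Off-policy learning.** Yin et al. (2021) prove uniform evaluation bounds in tabular Markov models, and Jia et al. (2023) study agnostic learning of finite policy classes. Results for partially observed models concern coverage and observability of a latent state (Zhang & Jiang, 2025; Jajoo, 2026; Luo et al., 2026). We assume no latent structure and allow arbitrary measurable heads. We use three established ideas about importance weights: truncation (Ionides, 2008), downward bias as a form of pessimism (Gabbianelli et al., 2024), and measuring coverage by the tail of the log weight under the target (Chatterjee & Diaconis, 2018).

## 3 PRELIMINARIES

An episode is $\tau=(X_0,A_0,\dots,A_{T-1},X_T)$, and $H_t$ is its part up to $X_t$. Observations may depend arbitrarily on the past. There are $K$ actions, and the return $G(\tau)\in[0,R_{\max}]$ is a known function of the episode.

We measure representations in units of the readout noise, so RARE's $\sigma$ equals one. Let $k_z$ be the $\mathcal N(z,I)$ density, in any finite dimension. A controller $q=(\pi,\phi^q)$ has an encoder $Z_t=\phi^q_t(H_t)$ and heads $\pi_t$. Its action probabilities are
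$$q_t(a\mid H_t)=\int\pi_t(a\mid y)\,k_{Z_t}(y)\,dy .$$
The head is *shared* if $\pi_t$ does not depend on $t$. All encoders take values in the ball of radius $M$, where we take $M\ge1$. Write $P_q$ for the trajectory law and $J(q)=\mathbb E_qG$.

Let $U$ be an independent uniform decision time, and let $Y\sim k_{Z_U}$ have density $p_q$. The bounded-rational objective and its scale are
$$F_\lambda(q)=J(q)-\lambda C(q),\qquad C(q)=I(Z_U;Y),\qquad R_\lambda=R_{\max}+2\lambda M^2 .$$
Here $C(q)$ is the differential entropy of $Y$ minus that of the noise.

The learner sees $N$ independent episodes from a reference controller $w$ whose positive action probabilities are at least $b$. Put $\Gamma=K/b$. The candidate set $\mathcal Q$ is fixed in advance, and candidates use only actions that $w$ can take. We assume that $\mathcal Q$ is countable or pointwise separable, so that suprema are measurable.

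Two conditions from RARE recur. The *trust region* of size $d>0$ requires, for all candidates and histories and all actions that $w$ can take,
$$\left|\log\frac{q_t(a\mid H)}{w_t(a\mid H)}\right|\le d_t,\qquad \sum_td_t\le d. \tag{1}$$
The *tail condition* concerns $\iota=\log[k_{Z_U}(Y)/p_w(Y)]$ under $w$. For constants $a_0,A_0\ge1$ and $\beta>1$, it requires
$$C(w)\le c,\qquad \Pr\{\iota>a_0C(w)+s\}\le A_0e^{-\beta s}\quad(s\ge0). \tag{2}$$

## 4 ESTIMATING THE BOUNDED-RATIONAL OBJECTIVE

**Effective size of a representation.** For an encoder $\phi$, define
$$V(\phi)=\Big(\int\sqrt{\mathbb E_w\,k_{\phi_U(H_U)}(y)^2}\,dy\Big)^2 .$$
Define $V_t(\phi)$ in the same way with $t$ in place of $U$. The logarithm of $V(\phi)$ is Sibson's information of order two. For every positive density $r$, Cauchy–Schwarz gives
$$V(\phi)\le\int\frac{\mathbb E_w\,k_{\phi_U(H_U)}(y)^2}{r(y)}\,dy, \tag{3}$$
and likewise for $V_t$. Under (2), the choice $r=p_w$ gives $V(\phi^w)\le\mathbb Ee^\iota\le(1+A_0/(\beta-1))e^{a_0c}$.

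**Learning the entropy cost.** Let $\mathcal M$ contain all mixtures of $\{k_z:\|z\|\le M\}$. For $r\in\mathcal M$, put $\ell_r(z)=D_{\rm KL}(k_z\|r)$. Convexity gives $0\le\ell_r\le2M^2$ on the ball, so
$$B_{\phi,r}(\tau)=G(\tau)+2\lambda M^2-\frac\lambda T\sum_t\ell_r(\phi_t(H_t))\in[0,R_\lambda].$$
The standard identity $\mathbb E_q\ell_r(Z_U)=C(q)+D_{\rm KL}(p_q\|r)$ (Cover & Thomas, 2006) yields
$$F_\lambda(q)+2\lambda M^2=\max_{r\in\mathcal M}\mathbb E_qB_{\phi^q,r}. \tag{4}$$
We optimize over $r$ together with the candidate. This removes both the oracle and the frozen-density bias.

**Truncated weights.** For a policy $q$, let $x_t^q=q_t(A_t\mid H_t)/w_t(A_t\mid H_t)-1$. For general heads, use the link $\psi(x)=x$ when $x\le0$ and $\psi(x)=\log(1+x)$ when $x>0$. For shared heads, use $\psi(x)=x$. Given $\kappa\ge1$, set
$$L_q=\sum_t\psi(x_t^q),\qquad W^\kappa_q=\min\{1,\kappa e^{-L_q}\}\prod_t(1+x_t^q).$$

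**The selection rule.** Fix a set $S$ of decisions and a finite set $\mathcal E$ of *base encoders*. Assign each candidate $q=(\pi,\phi^q)$ a base encoder $\phi\in\mathcal E$ with $\sup_{t,H}\|\phi^q_t(H)-\phi_t(H)\|\le\rho$. RARE's setting is $\mathcal E=\{\phi^w\}$. The *surrogate* $\bar q$ acts as $(\pi,\phi)$ on $S$ and as $w$ elsewhere. We return a candidate $\widehat q$ that maximizes
$$\widehat F(q)=\sup_{r\in\mathcal M}\frac1N\sum_{i=1}^NW^\kappa_{\bar q}(\tau_i)\,B_{\phi,r}(\tau_i) \tag{5}$$
to within $\eta_{\rm opt}$. The inner supremum is attained by the weighted Gaussian mixture centered at the recorded representations.

## 5 STATISTICAL GUARANTEES

**How the horizon enters.** Our main upper bound uses RARE's trust region and does not require (2).

**Theorem 5.1 (Local learning at the optimal rate).** *Let $\varepsilon,\delta\in(0,1)$. Assume (1), and assume $V(\phi)\le V$ for all $\phi\in\mathcal E$. Let $S$ contain the*
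$$m=\min\{T,\lceil d^2/\varepsilon^2\rceil\}$$
*decisions with the largest $d_t$. Choose $D$ and $\kappa$ by one of the following cases:*

1. *in general, $D=mT$ and $\kappa=e^{d+1}$;*
2. *if also $V_t(\phi)\le V$ for all $t$ and $\phi\in\mathcal E$, then $D=m^2$ and $\kappa=e^{d+1}$;*
3. *if the candidates have shared heads and $d\le1$, then $D=T$ and $\kappa=e^{2d+1}$.*

*Suppose*
$$N\ge\Big(\frac{320\kappa}{\varepsilon}\Big)^2\Big(\Gamma DV+\log\frac{2|\mathcal E|}{\delta}\Big).$$
*Then, with probability at least $1-\delta$,*
$$\sup_{q\in\mathcal Q}F_\lambda(q)-F_\lambda(\widehat q)\le R_\lambda\big[\varepsilon+5(\sqrt m+d)\rho\big]+\eta_{\rm opt}.$$
*If $\mathcal E=\{\phi^w\}$ and (2) holds, then $DV$ in case 1 may be replaced by $\frac{\beta}{\beta-1}\,m^2(A_0T/m)^{1/\beta}e^{a_0c}$.*

Under RARE's own assumptions, the factor $T^3$ therefore falls to at most $T^2$ at every accuracy, and to $T^{1/\beta}=o(T)$ at any fixed accuracy. The factor $e^{2d}$ and the scale $R_\lambda$ are as in their bound.

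**Why the rates cannot be improved.** An *instance* consists of a reference controller, a finite candidate set and a finite family of environments, with $K=2$, $b=1/2$ and $R_{\max}=1$. An algorithm *solves* it if, in every environment of the family, it returns a candidate within $\varepsilon$ of the best $F_\lambda$ with probability at least $2/3$. The algorithm may choose an arbitrary policy for each episode, based on earlier episodes.

**Theorem 5.2 (Lower bounds for all algorithms).** *Let $T\ge2$, $\lambda\ge0$, $0<d\le1$ and $0<\varepsilon\le d/800$. There are instances with a single fixed encoder that satisfy (1) and have the following properties. The constants in $\Omega$ are absolute.*

*(a) For each $V\ge12$ and each of the three cases of Theorem 5.1, an instance of that case with $M^2=O(\log(VT))$ requires $\Omega(DV/\varepsilon^2)$ episodes.*

*(b) Let $c\ge1$ and $\varepsilon\le d/(800\sqrt T)$. An instance with $M^2=O(c)$ satisfies (2) for every $\beta>1$, with $a_0=1$ and $A_0=e^{2\beta+\beta^2/2}$, and requires $\Omega(T^2e^c/\varepsilon^2)$ episodes. A version with shared heads requires $\Omega(Te^c/\varepsilon^2)$. If the budget in (1) is relaxed to $\sum_td_t^2\le1$, both bounds hold for every $\varepsilon\le1/800$.*

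*(c) For each $\beta>1$, an instance satisfies (2) with $a_0=1$ and with $c,A_0$ depending only on $\beta$, and requires $\Omega(T^{1/(\beta(\beta+1))}/\varepsilon^2)$ episodes.*

Thus, for bounded $K/b$ and $R_\lambda$, constant confidence, $d\le1$ and $\varepsilon\le d/800$, the minimax number of episodes is
$$\Theta\Big(\frac{VT}{\varepsilon^2}\min\Big\{T,\frac{d^2}{\varepsilon^2}\Big\}\Big).$$
If $\lambda>0$ is held fixed instead of $R_\lambda$, the bounds match up to a factor $O(\log^2(VT))$. Part (b) shows that $T^2$ is the exact replacement for $T^3$ in a bound of RARE's form. Part (c) shows that the tail condition alone cannot remove the horizon, even at fixed accuracy.

**Changing the encoder.** For $d\le1$, Theorem 5.1 tolerates arbitrary encoder changes of size $O(\varepsilon/\sqrt m)$. This order is optimal.

**Proposition 5.1 (The learnable encoder radius).** *Let $\lambda=0$, $0<d\le1$ and $0<\varepsilon\le d/800$. For every $N$, there is an instance satisfying (1), with $\phi^w=0$ and $\rho=O(\varepsilon/\sqrt m)$, that cannot be solved with $N$ episodes. The constant in $\rho$ is absolute.*

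Larger changes are learnable within a restricted encoder class. Taking $\mathcal E$ to be a $\rho$-net of that class adds only $\log|\mathcal E|$ to the bound. Appendix B.2 shows that, under (2), every encoder within constant distance of $\phi^w$ still has $V(\phi)=O(e^{a_0c})$.

**Learning without a trust region.** If the budget in (1) is spread evenly, each decision can change by only $O(1/T)$. The next result places no bound on the candidates' likelihood ratios.

**Theorem 5.3 (Competing with every covered candidate).** *Suppose all candidate encoders belong to $\mathcal E$ and have $V(\phi)\le V$. Use each candidate's encoder as its base, let $S$ contain all decisions, and fix $\kappa\ge1$. Put $D=T^2$ for general heads and $D=T$ for shared heads. With probability at least $1-\delta$, every $q\in\mathcal Q$ satisfies*
$$F_\lambda(q)-F_\lambda(\widehat q)\le R_\lambda\Big[80\kappa\sqrt{\frac{\Gamma DV+\log(2|\mathcal E|/\delta)}{N}}+P_q\{L_q>\log\kappa\}\Big]+\eta_{\rm opt}.$$
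*For $s>0$, the coverage term obeys the following bounds.*

*(i) If $|\log(q_t/w_t)|\le d_t$ and $\sum_td_t^2\le1$, then $P_q\{L_q>2+s\}\le e^{-s^2/3}$.*

*(ii) With the link for general heads, $P_q\{L_q>s\}\le(3D_{\rm KL}(P_q\|P_w)+1)/s$.*

By (i), changes of size $1/\sqrt T$ at every decision are learnable from $\Gamma DV\varepsilon^{-2}e^{O(\sqrt{\log(1/\varepsilon)})}$ episodes when $\delta$ and $|\mathcal E|$ are fixed. Theorem 5.2(b) shows that the dependence on $T$ and $V$ is optimal. Appendix C.2 shows that, for general heads and data from $w$, the factor $\kappa^2$ in the episode count is also necessary.

## 6 DISCUSSION AND CONCLUSION

A simple representation limits how many contexts a head can treat very differently. It still lets the head treat many contexts slightly differently, and those small differences accumulate over an episode. Our bounds give the exact order of this cost. They also show that sharing the head saves a factor $m$, and that learning the entropy penalty does not increase the order of the episode count.

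**Limitations.** Under (2), with $\varepsilon$ fixed and $T\to\infty$, we only place the horizon exponent between $1/(\beta(\beta+1))$ and $1/\beta$. We do not show that the factor $K/b$ is optimal. The lower bounds concern algorithms that return a candidate, and their representation dimension grows with $T$ and $V$. As in RARE, the selection rule uses exact noise-averaged action probabilities, and we make no claim about its computational cost.

## A STATISTICAL COMPLEXITY OF WEIGHTS AND COSTS

For a class of vector-valued functions $v$ of an episode, define
$$\mathfrak R(v)=\frac1N\,\mathbb E\sup_v\sum_{i,j}\omega_{ij}v_j(\tau_i),$$
where the $\omega_{ij}$ are independent uniform signs. Adding a fixed function to the class leaves $\mathfrak R$ unchanged. We use the following published inequalities.

- *Contraction.* If a real function $\Psi$ is $\Lambda$-Lipschitz in Euclidean norm on the range of the class, then $\mathfrak R(\Psi\circ v)\le\sqrt2\Lambda\,\mathfrak R(v)$ (Maurer, 2016). For scalar $v$, the factor $\sqrt2$ can be dropped (Ledoux & Talagrand, 1991).
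- *Gaussian inequalities.* A $\Lambda$-Lipschitz function has variance at most $\Lambda^2$ under $k_0$. For a smooth positive density $r$, the quadratic Wasserstein distance satisfies $\mathsf W_2^2(r,k_0)\le2D_{\rm KL}(r\|k_0)\le\mathbb E_r\|\nabla\log(r/k_0)\|^2$ (Talagrand, 1996; Gross, 1975).

The first lemma factors the weight as in the stochastic exponential of Doléans-Dade (1970). Its purpose is to obtain a Lipschitz constant that does not depend on $T$.

**Lemma A.1 (Factoring the trajectory weight).** *For either link, $W_q^\kappa=\min\{e^{L_q},\kappa\}\,\Phi(x^q)$, where $\Phi:[-1,\infty)^T\to[0,1]$ is $4$-Lipschitz in Euclidean norm.*

*Proof.* Put $\varphi(x)=(1+x)e^{-x}\in[0,1]$ and $\Phi_0(x)=\prod_t\varphi(x_t)$. The identity holds with $\Phi=\Phi_0$ for the shared link. For the general link it holds with $\Phi(x)=\Phi_0(\min\{x,0\})$, where the coordinatewise minimum is $1$-Lipschitz. It remains to bound $\nabla\Phi_0$. For $x\ge-1$,
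$$1-\varphi(x)=\int_0^xse^{-s}ds\ge\frac{x^2}2\min\{1,e^{-x}\},$$
so $\varphi'(x)^2=x^2e^{-2x}\le2e^2(1-\varphi(x))$. Hence
$$\|\nabla\Phi_0(x)\|^2\le2e^2\sum_t(1-\varphi(x_t))\prod_{s\ne t}\varphi(x_s)\le2e^2<16.$$
The sum is at most one because it is the probability that exactly one of $T$ independent events occurs. □

For the next two lemmas, fix a base encoder $\phi$ and write $Z_t=\phi_t(H_t)$. Let $x$ and $L$ range over the surrogates of the candidates assigned to $\phi$. Suppose their heads satisfy $\|\pi_t(\cdot\mid y)-\pi^0_t(\cdot\mid y)\|_2\le\nu_t$ for a fixed function $\pi^0$. The choice $\pi^0=0$, $\nu_t=1$ is always valid. For shared heads, take $\pi^0$ and $\nu_t=\nu$ independent of $t$.

**Lemma A.2 (Complexity of the heads).** *Both $\mathfrak R(x)$ and $\mathfrak R(L)$ are at most*
$$\sqrt{\Gamma/N}\sum_{t\in S}\nu_t\sqrt{V_t(\phi)}\quad\text{for general heads},\qquad \nu\sqrt{\Gamma TV(\phi)/N}\quad\text{for shared heads}.$$

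*Proof.* Gaussian densities are positive, so the set of actions that $w$ can take at time $t$ does not depend on the history. For these actions put $\zeta_t(a)=\mathbf 1\{A_t=a\}/w_t(a\mid H_t)-1$, and put $\zeta_t(a)=0$ otherwise. Then $\mathbb E_w[\zeta_t\mid H_t]=0$ and $\mathbb E_w[\|\zeta_t\|^2\mid H_t]\le\Gamma$. We have $x_t=0$ off $S$, while on $S$,
$$x_t=\int\big\langle\pi_t(\cdot\mid y),\,k_{Z_t}(y)\zeta_t\big\rangle\,dy .$$
Subtract $\pi^0$, then apply Cauchy–Schwarz over actions and Jensen's inequality:
$$\mathfrak R(x_t)\le\frac{\nu_t}N\int\mathbb E\Big\|\sum_i\omega_ik_{Z_{it}}(y)\zeta_{it}\Big\|\,dy\le\nu_t\sqrt{\Gamma V_t(\phi)/N}.$$
Summing over $S$ bounds $\mathfrak R(x)$. Since $\psi$ is $1$-Lipschitz, scalar contraction gives the same bound for $\mathfrak R(L)$.

For shared heads, $L=\sum_tx_t$ and one function $\pi$ multiplies every term. Both complexities are therefore at most
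$$\frac\nu N\int\mathbb E\Big\|\sum_i\sum_{t\in S}\omega_{it}k_{Z_{it}}(y)\zeta_{it}\Big\|\,dy,$$
where $\omega_{it}=\omega_i$ in the case of $L$. In both cases the summands are orthogonal, because $k_{Z_t}(y)\zeta_t$ is a martingale difference within an episode. The expected squared norm is thus at most $N\Gamma T\,\mathbb E_wk_{Z_U}(y)^2$. Taking the square root and integrating proves the claim. □

**Lemma A.3 (Complexity of the entropy cost).** *As $r$ ranges over $\mathcal M$, $\mathfrak R(B_{\phi,r})\le\frac54R_\lambda\sqrt{V(\phi)/N}$.*

*Proof.* Put $f_r=\log(r/k_0)$. Its gradient is a weighted mean of points in the ball, so $f_r$ is $M$-Lipschitz. Also,
$$\ell_r(z)=\tfrac12\|z\|^2-\int f_r\,k_z . \tag{6}$$
The mean of $f_r$ under $k_0$ is therefore $-\ell_r(0)\in[-M^2/2,0]$, and $\|f_r\|_{L^2(k_0)}\le M+M^2/2$.

Define the density $r^*=(\mathbb E_wk_{Z_U}^2/V(\phi))^{1/2}$. The ratio $r^*/k_0$ is proportional to $(\mathbb E_we^{2\langle Z_U,y\rangle-\|Z_U\|^2})^{1/2}$. The gradient of its logarithm is again a weighted mean of points in the ball, so $\mathsf W_2(r^*,k_0)\le M$. Using an optimal coupling,
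$$\|f_r\|_{L^2(r^*)}\le\|f_r\|_{L^2(k_0)}+M\,\mathsf W_2(r^*,k_0)\le\tfrac52M^2 .$$

Let $\bar k_i=T^{-1}\sum_tk_{Z_{it}}$. By (6), the only part of $B_{\phi,r}(\tau_i)$ that depends on $r$ is $\lambda\int f_r\bar k_i$. Jensen's inequality gives $\mathbb E\bar k_i^2\le V(\phi)(r^*)^2$. By Cauchy–Schwarz,
$$\mathfrak R(B_{\phi,r})\le\frac{5\lambda M^2}{2N}\Big(\int\frac{\mathbb E(\sum_i\omega_i\bar k_i)^2}{r^*}\Big)^{1/2}\le\frac52\lambda M^2\sqrt{V(\phi)/N}.$$
Finally, $2\lambda M^2\le R_\lambda$. □

## B LEARNING THE COMPLETE OBJECTIVE

Call $\Xi$ *admissible* if, for every $\phi\in\mathcal E$, we have $\Xi\ge V(\phi)$ and the bound of Lemma A.2 is at most $\sqrt{\Gamma\Xi/N}$.

**Proposition B.1 (Uniform evaluation).** *Let $\Xi$ be admissible, and put*
$$E_N=40\kappa R_\lambda\sqrt{\frac{\Gamma\Xi+\log(2|\mathcal E|/\delta)}{N}},\qquad \bar F(q)=\sup_{r\in\mathcal M}\mathbb E_{\bar q}B_{\phi,r}.$$
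*With probability at least $1-\delta$, every candidate satisfies*
$$\bar F(q)-R_\lambda P_{\bar q}\{L_{\bar q}>\log\kappa\}-E_N\le\widehat F(q)\le\bar F(q)+E_N. \tag{7}$$

*Proof.* Fix $\phi$. The map $L\mapsto\min\{e^L,\kappa\}$ is bounded by $\kappa$ and is $\kappa$-Lipschitz. By Lemma A.1, $W^\kappa B$ is therefore a $\sqrt{18}\,\kappa R_\lambda$-Lipschitz function of the vector $(L,x,B/R_\lambda)$. Contraction and Lemmas A.2 and A.3 give
$$\mathfrak R(W^\kappa B)\le6\kappa R_\lambda\Big[\mathfrak R(L)+\mathfrak R(x)+\frac{\mathfrak R(B)}{R_\lambda}\Big]\le\frac{39}2\kappa R_\lambda\sqrt{\Gamma\Xi/N}.$$
By symmetrization, each one-sided uniform deviation has expectation at most twice this amount. The functions take values in $[0,\kappa R_\lambda]$. McDiarmid's inequality, with a union bound over both sides and over $\mathcal E$, adds $\kappa R_\lambda\sqrt{\log(2|\mathcal E|/\delta)/(2N)}$. On the resulting event, every average in (5) is within $E_N$ of its expectation,
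$$\mathbb E_w[W^\kappa_{\bar q}B_{\phi,r}]=\mathbb E_{\bar q}\big[\min\{1,\kappa e^{-L_{\bar q}}\}B_{\phi,r}\big].$$
Use $0\le B_{\phi,r}\le R_\lambda$ and take the supremum over $r$. □

**Admissible values.** Take $\nu_t=1$ and $|S|=m$. Applying Cauchy–Schwarz at each $y$ gives
$$\sum_{t\in S}\sqrt{V_t(\phi)}\le\int\Big(m\sum_t\mathbb E_wk_{Z_t}(y)^2\Big)^{1/2}dy=\sqrt{mTV(\phi)}.$$
So $\Xi=mTV$ is admissible. The values $m^2V$ in case 2 and $TV$ in case 3 follow directly from Lemma A.2.

Now assume (2) and $\mathcal E=\{\phi^w\}$. By (3), $V_t(\phi^w)\le\mathbb E[e^\iota\mid U=t]$, so $(\sum_{t\in S}\sqrt{V_t})^2\le m^2\,\mathbb E[e^\iota\mid U\in S]$. Since $\Pr\{U\in S\}=m/T$,
$$\mathbb E[e^\iota\mid U\in S]\le e^{a_0c}\int_0^\infty\min\Big\{1,\frac{A_0T}{m}v^{-\beta}\Big\}dv=\frac\beta{\beta-1}\Big(\frac{A_0T}m\Big)^{1/\beta}e^{a_0c}.$$
The case $m=T$ shows that the right side also bounds $V(\phi^w)$. The last value stated in Theorem 5.1 is thus admissible.

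### B.1 Proofs of the upper bounds

*Proof of Theorem 5.1.* By (4), the range of $F_\lambda$ has length at most $R_\lambda$, so we may assume $\rho\le1$. The sample size gives $2E_N\le\varepsilon R_\lambda/4$.

**Replacing a candidate by its surrogate.** Put $s=\sum_{t\in S}d_t$. Each $d_t$ outside $S$ is at most $s/m$. If $m<T$, then
$$\sum_{t\notin S}d_t^2\le\frac{s(d-s)}m\le\frac{d^2}{4m}\le\frac{\varepsilon^2}4 .$$
If $m=T$, this sum is zero.

At any history, $X=\log(q_t/w_t)$ lies in $[-d_t,d_t]$ and satisfies $\mathbb E_{q_t}e^{-X}=1$. Hoeffding's lemma then gives $D_{\rm KL}(q_t\|w_t)\le d_t^2/2$. For $t\in S$, data processing through the common head gives $D_{\rm KL}(q_t\|\bar q_t)\le\rho^2/2$. By the chain rule and Pinsker's inequality,
$$\mathrm{TV}(P_q,P_{\bar q})\le\Delta_0:=\frac\varepsilon4+\frac{\sqrt m\,\rho}2 .$$
By (6), $\ell_r$ is $2M$-Lipschitz on the ball. Replacing $\phi^q$ by $\phi$ therefore changes $B$ by at most $2\lambda M\rho\le R_\lambda\rho$. With (4), this gives
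$$|F_\lambda(q)+2\lambda M^2-\bar F(q)|\le R_\lambda(\rho+\Delta_0). \tag{8}$$

**Bounding the truncation bias.** Put $(d'_t,d')=(d_t,d)$ in cases 1 and 2, and $(d'_t,d')=(2d_t,2d)$ in case 3. Then $\log\kappa=d'+1$. Condition (1) implies
$$\psi(x^q_t)\le d'_t,\qquad|\psi'(x^q_t)(1+x^q_t)-1|\le d'_t .$$
Indeed, the quantity inside the absolute value is $\min\{x_t^q,0\}$ for the general link. For the shared link it is $x_t^q$, and $e^{d_t}-1\le2d_t$ because $d_t\le1$.

For $t\in S$, put $u_t=\bar q_t(A_t\mid H_t)/q_t(A_t\mid H_t)-1$, so that $x^{\bar q}_t-x^q_t=(1+x^q_t)u_t$. Concavity of $\psi$ gives
$$L_{\bar q}\le d'+\sum_{t\in S}u_t+\sum_{t\in S}d'_t|u_t|.$$
Under $q$, the $u_t$ are martingale differences. Data processing for the $\chi^2$ divergence gives $\mathbb E_q[u_t^2\mid H_t]\le e^{\rho^2}-1\le2\rho^2$. Apply Markov's inequality under $q$, and then pass from $P_q$ to $P_{\bar q}$:
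$$P_{\bar q}\{L_{\bar q}>\log\kappa\}\le\sqrt2\,\rho(\sqrt m+d')+\Delta_0. \tag{9}$$

**Combining the bounds.** Use the left side of (7) for an arbitrary candidate and the right side for $\widehat q$. By (8) and (9), the loss is at most
$$2E_N+\eta_{\rm opt}+R_\lambda\big[2\rho+3\Delta_0+\sqrt2\,\rho(\sqrt m+2d)\big]\le R_\lambda\big[\varepsilon+5(\sqrt m+d)\rho\big]+\eta_{\rm opt}.\qquad\square$$

*Proof of Theorem 5.3.* Here $\bar q=q$ and $\bar F(q)=F_\lambda(q)+2\lambda M^2$. The value $\Xi=DV$ is admissible, so (7) gives the first claim. For the rest of the proof write $x_t=x_t^q$.

For (i), both links satisfy $L_q\le\sum_tx_t$. Under $w$, the variable $x_t$ has conditional mean zero and lies in $[e^{-d_t}-1,e^{d_t}-1]$. Therefore
$$\mathbb E_q[x_t\mid H_t]=\mathbb E_w[x_t^2\mid H_t]\le(e^{d_t}-1)(1-e^{-d_t})\le2d_t^2 .$$
The interval has squared length $4\sinh^2d_t\le6d_t^2$. The Azuma–Hoeffding inequality proves (i).

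For (ii), put $W=\prod_t(1+x_t)$. The difference $\psi(x)-\log(1+x)$ is nonnegative and vanishes for $x\ge0$. For $-1<x\le0$,
$$(1+x)\big(x-\log(1+x)\big)\le x^2\le2\big[(1+x)\log(1+x)-x\big].$$
The bracket is nonnegative for all $x\ge-1$. Evaluated at $x_t$, its conditional mean under $w$ is $D_{\rm KL}(q_t\|w_t)$. Summing over time gives $\mathbb E_q[L_q-\log W]\le2D_{\rm KL}(P_q\|P_w)$. Also $\mathbb E_q(\log W)_+\le D_{\rm KL}(P_q\|P_w)+1/e$, since $-v\log v\le1/e$. Markov's inequality for $(L_q)_+$ proves (ii). □

### B.2 Encoder classes and small head changes

Assume (2), and let $\phi$ be uniformly within $\rho_1$ of $\phi^w$. Fix $1<p<\beta$ and put $p'=p/(p-1)$. Write $Z'=\phi_U(H_U)$ and $Z=\phi^w_U(H_U)$. By (3) and Hölder's inequality,
$$V(\phi)\le\mathbb E\Big[\frac{k_{Z'}(Y)^2}{k_Z(Y)^2}e^\iota\Big]\le e^{(2p'-1)\rho_1^2}\Big(1+\frac{pA_0}{\beta-p}\Big)^{1/p}e^{a_0c}.$$
The encoders in a net may therefore move a constant multiple of the noise scale, independently of $T$ and $\varepsilon$.

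Next fix the encoder at $\phi^w$, and let $\pi^0$ be the reference head. If $\sum_t\nu_t=O(1)$ and $V(\phi^w),V_t(\phi^w)\le V$, then $\Xi=O(V)$ is admissible. Moreover $L_q\le\sum_t\nu_t/b$, so for fixed $b$ a constant $\kappa$ causes no truncation. Proposition B.1 then gives the horizon-free rate of RARE's Theorem B.2 without its cost oracle.

## C TASKS THAT ATTAIN THE RATES

**Task.** Fix integers $m_0\le T$ and $n$, and a number $0<\Delta\le1/2$. Actions are $\pm1$, and $w$ chooses them uniformly. The first $m_0$ decisions are *active*. At each of them, the observation is a fresh uniform context from a set of size $n$. The remaining decisions show a null symbol. The terminal observation reports a return $G\in\{0,1\}$ with conditional mean
$$\frac12+\Delta\sin\Big(\frac1{\sqrt{m_0}}\sum_{t<m_0}\theta_{t,X_t}A_t\Big).$$
The unknown sign table $\theta$ belongs to a set $\Theta$. For general heads, $\Theta$ contains all tables and has $n_\Theta=m_0n$ free signs. For shared heads, it contains the tables that are constant in $t$ and has $n_\Theta=n$ free signs.

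**Lemma C.1 (Selection requires learning the table).** *Suppose the candidates $q^s$, $s\in\Theta$, satisfy $\mathbb E_{q^s}[A_t\mid H_t]=\gamma s_{t,X_t}$ at active decisions. Assume $16\varepsilon\le\gamma\sqrt{m_0}\le1/2$ and $n_\Theta\ge17$, and set $\Delta=8\varepsilon/(\gamma\sqrt{m_0})$. If an adaptive algorithm returns a candidate with $\varepsilon$-optimal return with probability at least $2/3$ for every $\theta$, then*
$$N\ge\frac{n_\Theta\,m_0\gamma^2}{6144\,\varepsilon^2}.$$

*Proof.* Put $h=m_0^{-1/2}$. Under $q^s$, the signs $\theta_{t,X_t}A_t$ are independent, with means $\mu_t=\gamma n^{-1}\sum_xs_{t,x}\theta_{t,x}$. Hence
$$J(q^s)=\frac12+\Delta\operatorname{Im}\prod_{t<m_0}(\cos h+\mathrm i\mu_t\sin h).$$
The derivative of the imaginary part in $\mu_t$ is $\sin h$ times the real part of the product of the other factors. On $[-\gamma,\gamma]^{m_0}$, that product has modulus at least $(1-h^2/2)^{m_0}\ge1/2$. Its argument has absolute value at most $m_0\gamma\tan h\le\frac12\tan1<0.78$. The derivative is therefore at least $\frac12h\sin(1)\cos(0.78)\ge h/4$.

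Suppose $s$ and $\theta$ differ in a fraction $f$ of their free signs. Then $\sum_t(\gamma-\mu_t)=2\gamma m_0f$, so
$$J(q^\theta)-J(q^s)\ge\tfrac12\Delta\gamma\sqrt{m_0}\,f=4\varepsilon f .$$
A successful output $\widehat s$ thus has $f\le1/4$.

We finish with the distance form of Fano's argument (Duchi & Wainwright, 2013). Draw $\theta$ uniformly. If $\widehat s$ were independent of $\theta$, Hoeffding's inequality would bound the probability of $f\le1/4$ by $e^{-n_\Theta/8}$. Data processing applied to this event gives
$$I(\theta;\widehat s)\ge\frac23\cdot\frac{n_\Theta}8-\log2\ge\frac{n_\Theta}{24}.$$
For an upper bound, compare each environment with the one in which $\Delta=0$. Only the conditional law of $G$ differs, and its KL divergence is at most $4\Delta^2$ whatever actions were taken. The chain rule gives $I(\theta;\widehat s)\le4N\Delta^2$, including for adaptive algorithms. Combining the two bounds proves the lemma. □

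**Encoder.** Let $n=n_1n_2$, and write a context as a pair $(i,j)$. The encoder maps it to $(\alpha e_i,e_j)\in\mathbb R^{n_1+n_2}$ and maps the null symbol to zero. Here $e_i$ and $e_j$ are standard basis vectors, and $\alpha^2\ge2\log(2n_1)$. The next lemma adapts to the Gaussian channel the classical fact that $\gamma^{-2}$ orthonormal points can be labelled arbitrarily with margin $\gamma$ (Bartlett & Shawe-Taylor, 1999).

**Lemma C.2 (Many small biases from little information).** *At an active decision, $V_t\le en_1$, whatever the value of $n_2$. There is a number $\gamma$ with $1/9\le\gamma\sqrt{n_2}\le1$ such that, for every sign array $(s_{ij})$, some head has mean action $\gamma s_{ij}$ in context $(i,j)$ and mean action zero at the null symbol.*

*Proof.* Write $y=(y',y'')$ for the two blocks, and let $p_1$ be the marginal density of $y'$ at an active decision. We have $k_{\alpha e_i}\le n_1p_1$ and $\int k_{e_j}^2/k_0=e$. Inequality (3) with $r=p_1\otimes k_0$ gives $V_t\le en_1$.

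Let $\hat\imath=\arg\max_l|y'_l|$, and define
$$\pi(\pm1\mid y)=\frac{1\pm f(y)}2,\qquad f(y)=\operatorname{sign}(y'_{\hat\imath})\,\sin\Big(n_2^{-1/2}\sum_ls_{\hat\imath l}\,y''_l\Big).$$
At the null symbol, the sine has conditional mean zero given $y'$. In context $(i,j)$, its conditional mean is $e^{-1/2}s_{\hat\imath j}\sin(n_2^{-1/2})$. For $l\ne i$, the event $\hat\imath=l$ contributes zero to $\mathbb Ef$, by the symmetry $y'_l\mapsto-y'_l$. Thus $\mathbb Ef=\gamma s_{ij}$, where
$$\gamma=p_*e^{-1/2}\sin(n_2^{-1/2}),\qquad p_*=\int_0^\infty[g(v-\alpha)-g(v+\alpha)]\Pr\{|y'_l|<v\text{ for all }l\ne i\}\,dv,$$
and $g$ is the standard normal density. The integrand is nonnegative. For $v\ge\alpha$, the probability is at least $1-n_1e^{-\alpha^2/2}\ge1/2$. Hence
$$1\ge p_*\ge\tfrac12\big(\tfrac12-\tfrac12e^{-2\alpha^2}\big)\ge\tfrac{15}{64}.$$
The bounds on $\gamma$ follow from $v\sin1\le\sin v\le v$ on $[0,1]$. □

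### C.1 Proofs of the lower bounds

*Proof of Theorem 5.2.* Build $q^s$ from the heads in Lemma C.2. Actions do not affect the representations, so $C(q^s)$ does not depend on $s$. Differences in $F_\lambda$ therefore equal differences in return. Whenever Lemma C.1 applies, the bound $n_2\gamma^2\ge1/81$ gives
$$N=\Omega(m_0^2n_1/\varepsilon^2)\ \text{ for general heads},\qquad N=\Omega(m_0n_1/\varepsilon^2)\ \text{ for shared heads}. \tag{10}$$
Action ratios are $1\pm\gamma$ at active decisions and $1$ elsewhere. For $\gamma\le1/2$, we may take $d_t=2\gamma$ and $d_t=0$, respectively.

**Meeting the trust region.** Put $m_*=\min\{T,\lfloor(d/(800\varepsilon))^2\rfloor\}$. Then $m_*\ge1$, and $m_*$ is within an absolute factor of $m$. For any $m_0\le m_*$, choose $n_2=\lceil(5m_0/d)^2\rceil\ge25$. This gives
$$\frac d{46m_0}\le\gamma\le\frac d{5m_0}.$$
Consequently (1) holds, $16\varepsilon\le\gamma\sqrt{m_0}\le1/5$, and Lemma C.1 applies.

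**Part (a).** Take $m_0=m_*$ and $\alpha^2=2\log(2n_1)$. Separating null and active decisions and using subadditivity of the square root gives
$$\sqrt{V(\phi^w)}\le1+\sqrt{en_1m_0/T}. \tag{11}$$
In cases 1 and 3, choose $n_1=\lfloor VT/(12m_0)\rfloor$. In case 2, choose $n_1=\lfloor V/12\rfloor$, which also ensures $V_t\le V$. Since $V\ge12$, we have $n_1\ge1$, and (11) gives $V(\phi^w)\le V$ in all three cases. Equation (10) yields the claimed bounds.

**Part (b).** Here $m_*=T$. Take $m_0=T$, $n_1=\lfloor e^{c-1/2}\rfloor$ and $\alpha^2=8\log(2n_1)$. Equation (10) gives the episode counts, and it remains to check (2).

The two blocks are independent, so $\iota=\iota_1+\iota_2$. We have $\iota_1\le\log n_1$ and $\mathbb E\iota_2\le D_{\rm KL}(k_{e_j}\|k_0)=1/2$. Hence $C(w)\le c$. Decoding $i$ by the largest coordinate of $y'$ fails with probability at most $\frac12n_1e^{-\alpha^2/4}=1/(8n_1)$. Fano's inequality then gives $C(w)\ge\log n_1-1$.

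Let $\bar y''$ be the average coordinate of $y''$. By Jensen's inequality,
$$\iota_2=y''_j-\log\Big(\frac1{n_2}\sum_le^{y''_l}\Big)\le y''_j-\bar y''.$$
The right side is Gaussian, with mean and variance at most one. Therefore
$$\Pr\{\iota>C(w)+s\}\le\Pr\{\iota_2>s-1\}\le e^{2\beta+\beta^2/2}e^{-\beta s}.$$

For the relaxed budget, keep $m_0=T$ and take $n_2=25T$. Then $1/45\le\gamma\sqrt T\le1/5$. So $\sum_td_t^2\le1$, and Lemma C.1 applies for every $\varepsilon\le1/800$. The check of (2) did not depend on $n_2$.

**Part (c).** Put $\beta'=\beta(\beta+1)$. Take $m_0=1$, $n_1=\lceil T^{1/\beta'}\rceil$ and $\alpha^2=2\log(2n_1)$. Since $T\ge2$, we have $p_w\ge k_0/2$. The identity $\mathbb E_{k_z}(k_z/k_0)^\beta=e^{\beta'\|z\|^2/2}$ gives
$$\mathbb Ee^{\beta\iota}\le2^\beta\Big(1+\frac{(2n_1\sqrt e)^{\beta'}}T\Big)\le2^\beta\big(1+(4\sqrt e)^{\beta'}\big)=:A_0 .$$
Markov's and Jensen's inequalities give (2) with $c=\beta^{-1}\log A_0$. Equation (10) completes the proof. □

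*Proof of Proposition 5.1.* Use the task with $m_0=m_*$ and tables that are constant in time. The representation is scalar, $\phi^w=0$, and every controller uses the head $\pi(\pm1\mid y)=(1\pm\sin y)/2$. Candidate $q^s$ encodes context $x$ as $\rho s_x$ and the null symbol as zero. Its mean action is $\gamma s_x$, where $\gamma=e^{-1/2}\sin\rho$.

Choose the smallest $\rho>0$ for which $\gamma=16\varepsilon/\sqrt{m_0}$. Since $\gamma\le1/50$, we have $\rho\le2\gamma=O(\varepsilon/\sqrt m)$. Condition (1) holds because $2\gamma m_0=32\varepsilon\sqrt{m_0}\le d$. For $n\ge17$, Lemma C.1 requires at least $n/24$ episodes, and $n$ is arbitrary. □

### C.2 Dependence on coverage

Let $V\ge12$ and $\varepsilon\le1/(800\sqrt T)$. Start the task with $T_0\le T/2$ null decisions, at which every candidate plays $+1$. If all these actions are $+1$, run $m_0=T-T_0$ active decisions. Otherwise show only null symbols and let $G$ be a fair bit. Use general heads with $n_2=25m_0^2$ and $n_1=\lfloor2^{T_0}V/12\rfloor$.

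Under $w$, the active decisions are reached with probability $2^{-T_0}$. The argument for (11) therefore gives $V(\phi^w)\le V$. Every candidate has $L_q\le T_0\log2+1$, so the coverage term of Theorem 5.3 vanishes at $\kappa=e2^{T_0}$.

The candidates' returns are those in Lemma C.1, but an episode from $w$ now contributes at most $4\Delta^22^{-T_0}$ to the mutual information. Any algorithm that uses only such episodes thus needs
$$N=\Omega(2^{T_0}m_0^2n_1/\varepsilon^2)=\Omega(\kappa^2T^2V/\varepsilon^2).$$
In this range, Theorem 5.3 is sharp jointly in $\kappa$, $T$, $V$ and $\varepsilon$.
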